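\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\W{\mathcal{W}}
\def\N{\mathcal{N}}
\def\Ex{\mathcal{E}}
\def\x{\mathbf{x}}
\def\w{\mathbf{w}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\h{\mathbf{h}}
\def\uu{\mathbf{u}}
\def\vv{\mathbf{v}}

\title{The Statistical Price of Heavy Tails in $\ell_1$-regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
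In this paper, we ask whether heavy tails increase the number of samples needed for $\ell_1$-regression. Assuming only second moments, Zhang and Zhou bounded the excess risk of truncated minimization by a covering number of the domain. For sub-Gaussian inputs, the Gaussian width suffices. We show that no estimator can close this gap. There is a symmetric polytope in $\R^d$ on which empirical risk minimization has $O(\sqrt{\log d/n})$ excess risk for \emph{every} Gaussian input allowed by their assumptions. Under those assumptions alone, every learner suffers $\widetilde\Omega(\sqrt{d^{1/3}/n})$, even without noise and at constant confidence. We then determine the largest possible gap. If the squared Gaussian width is $k$ and the input has rank $r$, where $\log r\le k\le r$, the worst-case excess risk is of order $(kr/\log(er/k))^{1/4}/\sqrt n$, and truncated minimization attains it.
\end{abstract}

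\section{Introduction}
Regression with the absolute loss is a standard way to predict from data that contain extreme values. We observe independent samples $(\x_1,y_1),\ldots,(\x_n,y_n)$ from a distribution $\PP$ on $\R^d\times\R$, and we are given a domain $\W\subseteq\R^d$. The risk and the excess risk of a predictor $f$ are
\[
R(f)=\E|y-f(\x)|,\qquad \Ex(f)=R(f)-\inf_{\w\in\W}R(\w),
\]
where $\w$ is identified with the function $\x\mapsto\x^\top\w$.

To allow heavy tails in both $\x$ and $y$, Zhang and Zhou \cite{ZZ} introduced the estimator
\begin{equation}\label{eqn:trunc}
\min_{\w\in\W}\ \frac1{n\alpha}\sum_{i=1}^n\psi\big(\alpha|y_i-\x_i^\top\w|\big),
\end{equation}
where $\psi$ is a non-decreasing truncation function and $\alpha>0$. Write $\sigma^2=\sup_{\w\in\W}\E(y-\x^\top\w)^2$, and let $N(\W,\varepsilon)$ be the covering number of $\W$. For a suitable $\alpha$, their Theorem 1 gives an excess risk of order
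\begin{equation}\label{eqn:ZZ}
\varepsilon\,\E\|\x\|+\sigma\sqrt{\frac{\log N(\W,\varepsilon)+\log(1/\delta)}{n}}
\end{equation}
with probability $1-2\delta$. This is $\widetilde O(\sqrt{d/n})$ on a ball, and they remark that structure in $\W$ may reduce the dependence on $d$.

For Gaussian inputs, the benefit of structure is well understood. The excess risk of empirical risk minimization (ERM) is bounded by the Gaussian width of $\W$, which can be far smaller than the complexity term in (\ref{eqn:ZZ}). On balls and on sets of sparse vectors, robust estimators recover the Gaussian rate from second moments. One may therefore hope that a better estimator would replace the covering number by the Gaussian width on every domain.

We prove that this is impossible, and we find exactly how much of the Gaussian rate can be recovered. Our contributions are the following.
\begin{itemize}
\item We construct a domain on which Gaussian inputs need $O(\log d)$ samples for constant accuracy, whatever their covariance, while inputs with finite variance need $\widetilde\Omega(d^{1/3})$. The lower bound holds for all learners, including those that output nonlinear predictors. On this domain, (\ref{eqn:ZZ}) is tight up to a factor $\sqrt{\log d}$.
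\item For squared Gaussian width $k$ and input rank $r$, we show that the worst-case effective dimension is
\begin{equation}\label{eqn:Phi}
\Phi(k,r)=\sqrt{\frac{kr}{\log(er/k)}}
\end{equation}
up to absolute constants. The upper bound comes from a new analysis of (\ref{eqn:trunc}).
\item The exponential separation persists under any fixed number of moments. It also holds for mean estimation in general norms.
\end{itemize}

\section{Related Work}
We review the known upper bounds first, and then the role of the Gaussian width.

\subsection{Truncation and Median-of-means}
The function $\psi$ goes back to Catoni \cite{Cat}. It was used for least squares by Audibert and Catoni \cite{AC} and for general losses by Brownlees et al.\ \cite{BJL}. The covering argument of \cite{ZZ} has since been extended to infinite variance \cite{CJLX} and to time series \cite{WLXXZ}.

For Lipschitz losses and sub-Gaussian inputs, ERM is controlled by Gaussian widths \cite{ACL,CLL}. For heavy-tailed inputs, Chinot et al.\ \cite{CLL} control a min-max median-of-means estimator by Rademacher complexities, and they observe that these can be much larger. The same two quantities arise in mean estimation under a general norm. The upper bound of Lugosi and Mendelson \cite{LM} contains a Rademacher term, whereas the lower bound of Depersin and Lecu\'e \cite{DL} is a Gaussian width. See \cite{ACHLZ} for recent work on $\ell_p$ norms. Our results show that the Rademacher term cannot simply be deleted.

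\subsection{Gaussian Width and Its Limitations}
Bartl and Mendelson \cite{BM1,BM2} obtain Gaussian-width guarantees for heavy-tailed data. They assume an equivalence of moments, and that the learner is given a distance comparable to the true $L_2$ distance. Neither is assumed in \cite{ZZ}, and our results show that some additional hypothesis is needed.

Fu et al.\ \cite{FXZT} and Zhao \cite{Zhao} recently showed that a small-ball condition and a small Euclidean Gaussian width do not control the restricted eigenvalues of a heavy-tailed design. That concerns a property of the sample matrix, whereas we bound the risk of all learners.

The closest precursor of our lower bound is in classification. Dudley et al.\ \cite{DKRZ} showed that uniformly bounded metric entropy over a family of distributions does not imply learnability; see also \cite{DSS}. As in those examples, our learner is hurt by not knowing the input distribution. In our setting, however, the family cannot be chosen by hand. It consists of all distributions that satisfy the moment condition, so the Gaussian width must be small for every covariance this condition permits.

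\section{Our Results}
We first fix the setting. We then state the lower bounds, the matching upper bound, and two extensions.

\subsection{Problem Setting}
Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm. We work under the conditions of \cite{ZZ}.
\begin{ass}\label{ass:1}
The domain $\W\subseteq\R^d$ is bounded, $\E\|\x\|^2<\infty$, and $\sup_{\w\in\W}\E(y-\x^\top\w)^2\le\sigma^2$.
\end{ass}
For a matrix $\Sigma\succeq0$, let $\|\uu\|_\Sigma^2=\uu^\top\Sigma\uu$. The Gaussian width of $\W$ and its worst-case squared value are
\begin{align*}
\omega(\W,\Sigma)&=\E\sup_{\w\in\W}\g^\top\w,\qquad \g\sim N(0,\Sigma),\\
\kappa(\W)&=\sup\big\{\omega(\W,\Sigma)^2:\ \|\w-\w'\|_\Sigma\le2\text{ for all }\w,\w'\in\W\big\}.
\end{align*}
We have $\kappa(\W)=\kappa(\conv\W)\le4d$. When a distribution is given, $\Sigma$ denotes $\E[\x\x^\top]$. Assumption~\ref{ass:1} implies $\|\w-\w'\|_\Sigma\le2\sigma$ on $\W$, and hence $\omega(\W,\Sigma)\le\sigma\sqrt{\kappa(\W)}$.

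The following standard bound is our benchmark (cf.\ \cite{ACL,CLL}). Gaussian inputs satisfy its hypothesis with an absolute constant $K$.
\begin{prop}\label{prop:erm}
Suppose that Assumption~\ref{ass:1} holds and that $\|\x^\top\uu\|_{\psi_2}\le K\|\uu\|_\Sigma$ for all $\uu$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. With probability at least $1-\delta$, the excess risk of ERM is at most
\[
CK\sigma\sqrt{\frac{\kappa(\W)+\log(2/\delta)}{n}}.
\]
\end{prop}

\subsection{Lower Bounds}
A \emph{learner} is any map, possibly randomized, from samples to functions $\widehat f:\R^d\to\R$. It may depend on $\W$, $\sigma$ and $n$. A distribution is \emph{noiseless} if $y=\x^\top\w_*$ almost surely for some $\w_*\in\W$.

\begin{defn}
A domain $\W$ is $(m,r)$-hard if the following holds for every $\sigma>0$, every $n\ge m$ and every learner. There is a noiseless distribution that satisfies Assumption~\ref{ass:1} and $\rank\Sigma\le r$, under which, with probability at least $1/4$,
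\[
\Ex(\widehat f)\ge\frac{\sigma}{320}\sqrt{\frac mn}.
\]
\end{defn}
If $\W$ is $(m,r)$-hard, so is $\conv\W$, because the squared loss is convex in $\w$. The finite domains below can therefore be replaced by polytopes with the same hardness and the same $\kappa$.

\begin{thm}\label{thm:sep}
Let $m\ge3$ be an integer, $r=\lceil m^2\log^2m\rceil$ and $d=mr$. There is a finite, symmetric, $(m,r)$-hard domain $\W\subseteq\R^d$ with
\[
\kappa(\W)\le C\log m\qquad\text{and}\qquad\log|\W|\le Cm\log m.
\]
\end{thm}

\paragraph{Remark 1} Here $m\asymp d^{1/3}/\log^{2/3}d$. We make three comments.
\begin{itemize}
\item On this domain, sub-Gaussian inputs admit the rate $\sigma\sqrt{\log m/n}$ by Proposition~\ref{prop:erm}. Letting $\varepsilon\to0$ in (\ref{eqn:ZZ}) gives $\sigma\sqrt{m\log m/n}$ for general inputs, and no learner improves on this by more than a factor $O(\sqrt{\log m})$.
\item The Gaussian width is as small as it can be. By the Dvoretzky--Rogers lemma \cite{MS}, $\kappa(\W)=\Omega(\log d)$ for every bounded symmetric $\W$ that spans $\R^d$.
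\item As is usual in minimax bounds under moment conditions, the hard distributions are finitely supported and depend on $n$. Their higher moments are not bounded uniformly in $n$.
\end{itemize}

With a larger ambient dimension, we obtain a lower bound for every value of the width. Since $1\le\log(eu)\le u$ for $u\ge1$, the function in (\ref{eqn:Phi}) satisfies $k\le\Phi(k,r)\le r$.

\begin{thm}\label{thm:lower}
Let $r\ge3$ be an integer, $\log r\le k\le r$, and $m=\max\{3,\lceil\Phi(k,r)\rceil\}$. There is a finite, symmetric, $(m,r)$-hard domain $\W\subseteq\R^{r^4}$ with $\kappa(\W)\le Ck$.
\end{thm}

\subsection{A Matching Upper Bound}
We use the truncation function of \cite{AC}, which is one of the choices in \cite{ZZ}:
\begin{equation}\label{eqn:psi}
\psi(u)=-\log\big(1-u+u^2/2\big)\ \text{ for }0\le u\le1,\qquad\psi(u)=\log2\ \text{ for }u\ge1.
\end{equation}

\begin{thm}\label{thm:upper}
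Let $1\le k\le r$ and $0<\delta<1$. Suppose that Assumption~\ref{ass:1} holds, $\omega(\W,\Sigma)\le\sigma\sqrt k$ and $\rank\Sigma\le r$. Set
\[
\alpha=\frac1\sigma\sqrt{\frac{\Phi(k,r)+\log(4/\delta)}n}.
\]
With probability at least $1-\delta$, every solution $\widehat\w$ of (\ref{eqn:trunc}) satisfies
\[
\Ex(\widehat\w)\le C\sigma\sqrt{\frac{\Phi(k,r)+\log(4/\delta)}n}.
\]
\end{thm}

\paragraph{Remark 2} The width condition holds whenever $\kappa(\W)\le k$. Since $\Phi(Ck,Cr)=C\Phi(k,r)$, Theorems~\ref{thm:lower} and~\ref{thm:upper} match up to absolute constants at constant confidence. Taking $k=r=4d$ removes the factor $\log n$ from the $O(\sqrt{d\log n/n})$ bound of \cite{ZZ}. More generally, $d$ can be replaced by $\Phi(k,d)\le\sqrt{kd}$ whenever $\kappa(\W)\le k$ and $1\le k\le d$.

For the estimator (\ref{eqn:trunc}) itself, Theorem~\ref{thm:upper} is tight even when the rank equals the ambient dimension.

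\begin{prop}\label{prop:ambient}
Let $d\ge3$, $\log d\le k\le d$ and $m=\max\{3,\lceil\Phi(k,d)\rceil\}$. There is a domain $\W\subseteq\R^d$ with $\kappa(\W)\le Ck$ and, for each $n\ge m$, a distribution satisfying Assumption~\ref{ass:1} with the following property. For any $\alpha>0$ and any non-decreasing $\psi$, with probability at least $7/8$, problem (\ref{eqn:trunc}) has a solution with excess risk at least $\frac\sigma{20}\sqrt{m/n}$.
\end{prop}

\subsection{Higher Moments and Mean Estimation}
Assuming more moments does not remove the exponential gap in sample complexity.

\begin{cor}\label{cor:moments}
For every $p\ge2$ and every integer $m\ge3$, there is a finite symmetric domain with $\kappa(\W)\le Cp\log m$ and the following property. For every learner, $\sigma>0$ and $n\ge m$, some noiseless distribution with $\sup_{\w\in\W}\E|y-\x^\top\w|^p\le\sigma^p$ yields
\[
\Ex(\widehat f)\ge\frac\sigma{40}\Big(\frac m{64n}\Big)^{1-1/p}
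\]
with probability at least $1/4$.
\end{cor}

The gap is also not specific to regression.

\begin{cor}\label{cor:mean}
Let $\W$ be the domain of Theorem~\ref{thm:sep}, and define the norm $\|\z\|_\W=\max_{\w\in\W}\z^\top\w$. Consider random vectors $\vv$ with $\Var(\vv^\top\w)\le1$ for all $\w\in\W$.
\begin{enumerate}
\item[(i)] If $\vv$ is Gaussian, the mean of $n$ samples has expected error at most $C\sqrt{\log m/n}$ in this norm.
\item[(ii)] For every $n\ge m$ and every estimator $\widehat\mu$, there is such a random vector for which $\|\widehat\mu-\E\vv\|_\W\ge\frac1{320}\sqrt{m/n}$ with probability at least $1/4$.
\end{enumerate}
\end{cor}

\section{Analysis}
We prove the lower bounds first and the upper bound afterwards.

\subsection{Proof of Theorem~\ref{thm:sep}}\label{sec:construction}
The domain consists of a code and a few extra vectors. A sample reveals at most one symbol of the target codeword. Any $m$ symbols are nearly independent, which hides the target as in secret sharing \cite{Sha}. At the same time, every vector is strongly correlated with only a short list of codewords, which keeps the Gaussian width small. We give the construction with general parameters so that it can be reused.

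Fix integers $r\ge s\ge m\ge3$ and $q\ge3$. Let $d=qr$, and index the standard basis of $\R^d$ as $\e_{j,a}$ with $(j,a)\in[r]\times[q]$. A \emph{word} is a vector
\[
\w=\sum_{j=1}^r\xi_j\,\e_{j,a_j},\qquad a_j\in[q],\quad\xi_j\in\{\pm1\},
\]
and $(a_j,\xi_j)$ is its \emph{symbol} at position $j$. Put
\[
M=(2d)^{2m},\qquad\lambda=4\log M+8.
\]
We call a norm $\tau$ on $\R^d$ \emph{admissible} if a uniformly random word $\w$ satisfies
\begin{equation}\label{eqn:adm}
\E\exp\big(\lambda|\z^\top\w|\big)\le e^{\lambda/4}\qquad\text{whenever }\tau(\z)\le1.
\end{equation}

\begin{lemma}\label{lem:code}
For every admissible norm $\tau$, there are words $\w_1,\ldots,\w_M$ with two properties.
\begin{enumerate}
\item[(a)] For every $J\subseteq[r]$ with $|J|\le m$ and every assignment of symbols to $J$, the number of indices $c$ for which $\w_c$ agrees with the assignment lies between $\frac89M(2q)^{-|J|}$ and $\frac{10}9M(2q)^{-|J|}$.
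\item[(b)] For every $\z\in\R^d$, fewer than $d$ indices $c$ satisfy $|\z^\top\w_c|>\tau(\z)$.
\end{enumerate}
\end{lemma}

Let $d'$ be the power of two with $d\le d'<2d$. Keep the first $d$ columns of the Sylvester--Hadamard matrix of order $d'$, and call the resulting rows $\h_1,\ldots,\h_{d'}\in\{\pm1\}^d$. Then $\sum_i\h_i\h_i^\top=d'I$, and $\h_1$ is the all-ones vector. We call the vectors $\pm\h_i$ and $\pm\sqrt s\,\e_{j,a}$ \emph{guards}. There are at most $6d$ of them, and their purpose is to restrict the covariances allowed by Assumption~\ref{ass:1}. The domain is
\[
\W=\{\pm\w_1,\ldots,\pm\w_M\}\cup\{\text{guards}\}.
\]

Property (a) gives the lower bound.
\begin{lemma}\label{lem:hard}
Let $p\ge2$ and $s^{p/2}\le r$. For every learner, $\sigma>0$ and $n\ge m$, there is a noiseless, finitely supported distribution with $\rank\Sigma=r$ and $\sup_{\w\in\W}\E|y-\x^\top\w|^p\le\sigma^p$, under which
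\[
\Ex(\widehat f)\ge\frac\sigma{40}\Big(\frac m{64n}\Big)^{1-1/p}
\]
with probability at least $1/4$. In particular, taking $p=2$, the domain $\W$ is $(m,r)$-hard.
\end{lemma}

Property (b) and the guards control the width. Let $\|\z\|_{(l)}$ be the sum of the $l$ largest absolute values of the coordinates of $\z$.
\begin{lemma}\label{lem:width}
Let $\g\sim N(0,\Sigma)$. If $\|\w\|_\Sigma\le1$ for every guard $\w$, then
\begin{equation}\label{eqn:guards}
\E\|\g\|\le1,\qquad\E\|\g\|_{(l)}\le4l\sqrt{\frac{\log(es/l)}s}\quad(1\le l\le s).
\end{equation}
If $\|\w\|_\Sigma\le1$ for every $\w\in\W$, then
\begin{equation}\label{eqn:width}
\omega(\W,\Sigma)\le C\big(\E\,\tau(\g)+\sqrt{\log d}\big).
\end{equation}
\end{lemma}
Since $\W$ is symmetric, the hypothesis of (\ref{eqn:width}) is exactly the constraint in the definition of $\kappa(\W)$.

To prove the theorem, take $q=m$ and $s=r=\lceil m^2\log^2m\rceil$. Then $\log d\le C\log m$ and $\lambda\le Cm\log m$. Define
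\[
\tau(\z)=\lambda\|\z\|_{(1)}+4\sqrt{\lambda/q}\,\|\z\|.
\]
Suppose that $\tau(\z)\le1$, so that $|\lambda z_{j,a}|\le1$ for all $j,a$. Since $\cosh u\le1+u^2$ on $[-1,1]$,
\[
\E e^{\lambda|\z^\top\w|}\le2\prod_{j=1}^r\Big(\frac1q\sum_{a=1}^q\cosh(\lambda z_{j,a})\Big)\le2e^{\lambda^2\|\z\|^2/q}\le2e^{\lambda/16}\le e^{\lambda/4},
\]
where the last step uses $\lambda\ge8$. Thus $\tau$ is admissible, and the resulting domain is $(m,r)$-hard by Lemma~\ref{lem:hard}. By (\ref{eqn:guards}),
\[
\E\,\tau(\g)\le4\lambda\sqrt{\log(er)/r}+4\sqrt{\lambda/m}\le C\sqrt{\log m},
\]
so (\ref{eqn:width}) gives $\kappa(\W)\le C\log m$. Finally, $\log|\W|\le\log(2M+6d)\le Cm\log m$.

\subsection{Proof of Lemma~\ref{lem:code}}
We use a random code, as is classical in list decoding \cite{Eli}. Draw $\w_1,\ldots,\w_M$ independently and uniformly from the set of words.

For (a), it suffices to treat $|J|=m$, since the counts for smaller sets are sums of such counts. Put $Q=(2d)^m\ge18^3$. There are at most $r^m(2q)^m=Q$ choices of a set and an assignment. Each count is binomial with mean $M(2q)^{-m}\ge Q$. By the multiplicative Chernoff bound and a union bound, (a) fails with probability at most $2Qe^{-Q/243}<1/4$.

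For (b), let $\N$ be a $1/2$-net, in the norm $\tau$, of the unit ball of $\tau$, with $|\N|\le5^d$. Suppose that (b) fails. Then there is a set $I$ of $d$ indices for which the seminorm $F_I(\z)=\sum_{c\in I}|\z^\top\w_c|$ exceeds $d$ somewhere on the unit ball. The maximum of a seminorm on the ball is at most twice its maximum on $\N$, so $F_I(\z)>d/2$ for some $\z\in\N$.

For fixed $I$ and $\z$, independence, (\ref{eqn:adm}) and Markov's inequality give
\[
\Pr\{F_I(\z)>d/2\}\le e^{-\lambda d/2}e^{\lambda d/4}=(e^2M)^{-d}.
\]
There are at most $M^d5^d$ pairs $(I,\z)$. Hence (b) fails with probability at most $(5/e^2)^d<1/4$, because $d\ge9$. So both properties hold with positive probability.

\subsection{Proof of Lemma~\ref{lem:hard}}
Let $\pi=m/(64n)$ and $\rho=\sigma\pi^{-1/p}/2$. For $c\in[M]$, let $(a_j,\xi_j)$ be the symbols of $\w_c$, and define $\PP_c$ by
\[
(\x,y)=\begin{cases}(0,0)&\text{with probability }1-\pi,\\
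(\rho\,\e_{j,a_j},\ \rho\,\xi_j)&\text{with probability }\pi/r,\text{ for each }j\in[r].\end{cases}
\]
Then $y=\x^\top\w_c$ and $\rank\Sigma=r$.

Every $\w\in\W$ satisfies $\E|\x^\top\w|^p\le\pi\rho^p$. For words and for $\pm\h_i$, this holds because their entries lie in $[-1,1]$. For the other guards, it holds because $s^{p/2}\le r$. By Minkowski's inequality,
\[
\E|y-\x^\top\w|^p\le\pi(2\rho)^p=\sigma^p.
\]

Call position $j$ a \emph{mistake} if $\xi_j\widehat f(\rho\,\e_{j,a_j})\le0$, and let $\eta\in[0,1]$ be the fraction of positions that are mistakes. The loss at a mistake is at least $\rho$, so
\begin{equation}\label{eqn:mistakes}
\Ex(\widehat f)=R(\widehat f)\ge\pi\rho\,\eta.
\end{equation}

Now draw $c$ uniformly from $[M]$, and let $J$ be the set of positions that occur in the sample. The expected number of nonzero samples is $m/8\cdot1/8$. By Markov's inequality, $|J|\le m/8$ with probability at least $7/8$. Condition on such a sample and on the randomness of the learner.

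Which samples are nonzero, and at which positions, is independent of $c$. So $c$ is conditionally uniform on the indices whose words agree with the observed symbols on $J$. Fix $j\notin J$, and note that $|J|+1\le m$. By Lemma~\ref{lem:code}(a), each possible symbol at position $j$ has conditional probability at least
\[
\frac{8/9}{10/9}\cdot\frac1{2q}=\frac2{5q}.
\]
For each $a\in[q]$, at least one of the two symbols $(a,\pm1)$ makes $j$ a mistake. Hence $j$ is a mistake with conditional probability at least $2/5$.

At least $7r/8$ positions lie outside $J$. Therefore
\[
\E\eta\ge\frac78\cdot\frac78\cdot\frac25>\frac3{10}.
\]
Since $\E\eta\le1/20+\Pr\{\eta\ge1/20\}$, we obtain $\Pr\{\eta\ge1/20\}\ge1/4$. This probability is an average over $c$, so the same bound holds for some fixed $c$. The lemma follows from (\ref{eqn:mistakes}), because $\pi\rho/20=\sigma\pi^{1-1/p}/40$.

\subsection{Proof of Lemma~\ref{lem:width}}
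The guards give
\[
\tr\Sigma=\frac1{d'}\sum_i\|\h_i\|_\Sigma^2\le1\qquad\text{and}\qquad\Sigma_{ii}\le\frac1s\ \text{ for every coordinate }i.
\]
The first inequality implies $\E\|\g\|\le1$. Let $\theta=2\sqrt{\log(es/l)/s}$, and let $\gamma$ be standard normal. By the Cauchy--Schwarz inequality,
\[
\E(|g_i|-\theta)_+\le\frac{\Sigma_{ii}}\theta\,\E\big[\gamma^2\mathbf 1\{|\gamma|>\theta\sqrt s\}\big]\le\frac{\Sigma_{ii}}\theta\sqrt6\,e^{-\theta^2s/4}\le\Sigma_{ii}\frac l{s\theta}\le\Sigma_{ii}\,l\theta,
\]
where the last step uses $s\theta^2\ge1$. Since $\|\g\|_{(l)}\le l\theta+\sum_i(|g_i|-\theta)_+$, we get $\E\|\g\|_{(l)}\le2l\theta$. This proves (\ref{eqn:guards}).

For (\ref{eqn:width}), we cannot take a union bound over the short list of Lemma~\ref{lem:code}(b), because the list depends on $\g$. We use an independent copy $\g'$ of $\g$ instead. The argument is an elementary relative of the principle that a Gaussian process with a large supremum has many large values \cite{DEZ}. Define
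\[
S(\z)=\max_c|\z^\top\w_c|,\qquad L=\{c:|\g^\top\w_c|>\tau(\g)\},\qquad D=\max_{c\in L}|\g'^\top\w_c|,
\]
with $D=0$ if $L$ is empty.

If $c\in L$, then $|(\g+\g')^\top\w_c|\le S(\g)+D$. If $c\notin L$, then $|(\g+\g')^\top\w_c|\le\tau(\g)+S(\g')$. Thus
\begin{equation}\label{eqn:split}
S(\g+\g')\le\max\{S(\g),S(\g')\}+D+\tau(\g).
\end{equation}
We take expectations of each term.
\begin{itemize}
\item The vector $\g+\g'$ has the law of $\sqrt2\,\g$, so the left side has mean $\sqrt2\,\E S(\g)$.
\item Since $\|\w_c\|_\Sigma\le1$, the variable $S(\g)$ is a $1$-Lipschitz function of a standard Gaussian vector. The Gaussian Poincar\'e inequality gives $\Var S(\g)\le1$. Hence
\[
\E\max\{S(\g),S(\g')\}=\E S(\g)+\tfrac12\E|S(\g)-S(\g')|\le\E S(\g)+1.
\]
\item The list $L$ is independent of $\g'$ and has fewer than $d$ elements, so $\E D\le\sqrt{2\log(2d)}$.
\end{itemize}
Substituting into (\ref{eqn:split}),
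\[
(\sqrt2-1)\,\E S(\g)\le1+\sqrt{2\log(2d)}+\E\,\tau(\g).
\]
The guards add at most $\sqrt{2\log(6d)}$ to the width, which proves (\ref{eqn:width}).

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:large}
We first find an admissible norm for $q=r^3$ and arbitrary $r\ge s\ge m\ge3$. In this case $d=r^4$ and $\lambda=8m\log(2r^4)+8\le48m\log r$. Define
\[
\tau(\z)=48\big(\|\z\|+\|\z\|_{(m)}\big).
\]
Suppose that $\tau(\z)\le1$. Let $A$ be the set of coordinates of $\z$ whose absolute value exceeds $\|\z\|/r$, so that $|A|\le r^2$. For a random word $\w$, let $Z$ count the positions $j$ with $(j,a_j)\in A$. The remaining positions contribute at most $\|\z\|$ to $|\z^\top\w|$. Therefore
\[
|\z^\top\w|\le\|\z\|+\Big(1+\frac Zm\Big)\|\z\|_{(m)}\le\frac1{48}+\frac Z{48m}.
\]
The variable $Z$ is a sum of independent indicators, and $\E Z=|A|/q\le1/r$. It follows that
\[
\E e^{\lambda|\z^\top\w|}\le e^{\lambda/48}\,\E\,r^Z\le e^{\lambda/48}e^{r\E Z}\le e^{\lambda/48+1}\le e^{\lambda/4}.
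\]
So $\tau$ is admissible, and Lemma~\ref{lem:width} gives
\begin{equation}\label{eqn:kappa}
\kappa(\W)\le C\Big(\log r+\frac{m^2\log(es/m)}s\Big).
\end{equation}

Now take $s=r$ and $m$ as in the theorem. Then $k\le m\le r$ and $m\le3\Phi(k,r)$, so
\begin{equation}\label{eqn:choice}
\frac{m^2\log(er/m)}r\le9k\,\frac{\log(er/m)}{\log(er/k)}\le9k.
\end{equation}
Together with $\log r\le k$, this gives $\kappa(\W)\le Ck$. Hardness follows from Lemma~\ref{lem:hard}.

\subsection{Proof of Theorem~\ref{thm:upper}}
Dividing $\x$ and $y$ by $\sigma$, we may assume that $\sigma=1$. Write $m=\Phi(k,r)$, $\Lambda=\log(er/k)$ and $t=\log(4/\delta)$. Then
\[
n\alpha^2=m+t,\qquad m^2\Lambda=kr,\qquad1\le k\le m.
\]
For a function $\phi$ of $(\x,y)$, let $\Delta\phi=\frac1n\sum_i\phi(\x_i,y_i)-\E\phi$. For $\w\in\R^d$, let
\[
f_\w(\x,y)=\frac1\alpha\psi\big(\alpha|y-\x^\top\w|\big).
\]
The function (\ref{eqn:psi}) is nonnegative and $1$-Lipschitz, and $u-u^2/2\le\psi(u)\le\min\{u,1\}$. Hence $|f_\w-f_{\w'}|\le|\x^\top(\w-\w')|$, and for $\w\in\W$,
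\[
0\le f_\w\le1/\alpha,\qquad\E f_\w^2\le1,\qquad0\le R(\w)-\E f_\w\le\alpha/2.
\]
The optimality of $\widehat\w$ now gives
\begin{equation}\label{eqn:basic}
\Ex(\widehat\w)\le\frac\alpha2+2\sup_{\w\in\W}|\Delta f_\w|.
\end{equation}
It remains to bound the supremum by $C\alpha$. As in \cite{LM}, we combine a net with a local Rademacher bound. A second net and a second level of truncation produce the logarithmic gain in $\Phi$.

\paragraph{Two concentration bounds} Let $\mathcal F$ be a finite class with $|\phi|\le1/\alpha$ and $\E\phi^2\le v$, and let $\nu\ge1$. For $|u|\le1$ we have $e^{\nu u}\le1+\nu u+e^\nu u^2$. Hence $\E\exp(\pm\nu\alpha n\Delta\phi)\le\exp(n\alpha^2ve^\nu)$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
\begin{equation}\label{eqn:finite}
\max_{\phi\in\mathcal F}|\Delta\phi|\le\alpha ve^\nu+\frac{\log(2|\mathcal F|)+t}{\nu\alpha n}.
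\end{equation}

Next, let $\phi_\uu(\x,y)=\chi_{\x,y}(\x^\top\uu)$, where each $\chi_{\x,y}$ is $1$-Lipschitz, vanishes at $0$, and is bounded in absolute value by $B$. Let $Z=\sup_{\|\uu\|_\Sigma\le\varepsilon}|\Delta\phi_\uu|$. The input lies in the range of $\Sigma$ almost surely, and $\E[\x^\top\Sigma^+\x]=\rank\Sigma\le r$, where $\Sigma^+$ is the pseudoinverse. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} therefore give $\E Z\le4\varepsilon\sqrt{r/n}$.

For a class bounded by $B$ with second moments at most $\varepsilon^2$, Talagrand's inequality in Bousquet's form \cite{Bou} gives $Z\le2\E Z+\varepsilon\sqrt{2t'/n}+3Bt'/n$ with probability at least $1-e^{-t'}$. With that probability,
\begin{equation}\label{eqn:local}
Z\le C\Big(\varepsilon\sqrt{\frac rn}+\varepsilon\sqrt{\frac{t'}n}+\frac{Bt'}n\Big).
\end{equation}

\paragraph{The decomposition} Set $\varepsilon_0^2=k/m$ and $\varepsilon_1^2=m/r$, so that
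\[
\varepsilon_1^2\Lambda=\varepsilon_0^2\le1.
\]
By Sudakov's inequality \cite[Theorem 7.4.1]{Ver}, $\W$ has an $\varepsilon$-net in $\|\cdot\|_\Sigma$ whose log-cardinality is at most $C\omega(\W,\Sigma)^2/\varepsilon^2\le Ck/\varepsilon^2$. So there are nets $\N_0,\N_1\subseteq\W$ at scales $\varepsilon_0,\varepsilon_1$ with
\[
\log|\N_0|\le Cm,\qquad\log|\N_1|\le Cm\Lambda.
\]
For each $\vv\in\N_1$, fix $\vv^0\in\N_0$ within distance $\varepsilon_0$ of $\vv$. Every $\w\in\W$ can be written as $\vv+\uu$ with $\vv\in\N_1$ and $\|\uu\|_\Sigma\le\varepsilon_1$.

Let $\beta=1/(\alpha\Lambda)$, and let $G_{\vv,\uu}$ be the difference $f_{\vv+\uu}-f_\vv$ clipped to $[-\beta,\beta]$. The part removed by clipping is bounded in absolute value by
\[
H_\uu=\min\big\{(|\x^\top\uu|-\beta)_+,\ 1/\alpha\big\},
\]
which does not depend on $\vv$. Consequently,
\begin{equation}\label{eqn:terms}
|\Delta f_\w|\le|\Delta f_{\vv^0}|+|\Delta(f_\vv-f_{\vv^0})|+|\Delta G_{\vv,\uu}|+|\Delta H_\uu|+2\E H_\uu.
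\end{equation}

\paragraph{Bounding the terms} For the last term, $\E H_\uu\le\varepsilon_1^2/\beta=\alpha\varepsilon_1^2\Lambda\le\alpha$. We show that each of the other four terms is at most $C\alpha$, uniformly in $\vv$ and $\uu$, with probability at least $1-e^{-t}$.
\begin{enumerate}
\item For the first term, apply (\ref{eqn:finite}) to $\{f_\w:\w\in\N_0\}$ with $v=\nu=1$.
\item For the second, apply (\ref{eqn:finite}) to $\{f_\vv-f_{\vv^0}:\vv\in\N_1\}$ with $v=k/m$ and
\[
\nu=\log\frac{em}k=\frac{1+\Lambda-\log\Lambda}2\ge\max\Big\{1,\frac\Lambda4\Big\}.
\]
Here $ve^\nu=e$, and $(\log(2|\N_1|)+t)/\nu\le C(m+t)=Cn\alpha^2$.
\item For the third, apply (\ref{eqn:local}) for each $\vv\in\N_1$ with $\varepsilon=\varepsilon_1$, $B=\beta$ and $t'=t+\log|\N_1|\le C\Lambda n\alpha^2$, and take a union bound. The three terms in (\ref{eqn:local}) are $\sqrt{m/n}\le\alpha$, at most $C\alpha\varepsilon_1\sqrt\Lambda\le C\alpha$, and at most $C\beta\Lambda\alpha^2=C\alpha$.
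\item For the fourth, apply (\ref{eqn:local}) with $\varepsilon=\varepsilon_1$, $B=1/\alpha$ and $t'=t$.
\end{enumerate}
The total failure probability is at most $4e^{-t}=\delta$. Combining (\ref{eqn:terms}) with (\ref{eqn:basic}) completes the proof.

\subsection{Proofs of Propositions~\ref{prop:erm} and~\ref{prop:ambient}}
For Proposition~\ref{prop:erm}, let $Z_\w=\sqrt n\,\Delta|y-\x^\top\w|$. The absolute loss is $1$-Lipschitz, so $\|Z_\w-Z_{\w'}\|_{\psi_2}\le CK\|\w-\w'\|_\Sigma$. For such a process, generic chaining and the majorizing measure theorem \cite[Theorems 8.5.5 and 8.6.1]{Ver} give
\[
\sup_{\w,\w'\in\W}|Z_\w-Z_{\w'}|\le CK\Big(\omega(\W,\Sigma)+\sqrt{\log(2/\delta)}\sup_{\w,\w'\in\W}\|\w-\w'\|_\Sigma\Big)
\]
with probability at least $1-\delta$. The excess risk of ERM is at most the left side divided by $\sqrt n$.

For Proposition~\ref{prop:ambient}, let $\W$ consist of the guards $\pm\h_i$ and $\pm\sqrt d\,\e_i$ in $\R^d$, together with all vectors in $\{0,\pm1\}^d$ that have at most $m$ nonzero entries. The maximum of $\g^\top\w$ over these sparse vectors is $\|\g\|_{(m)}$. The proof of (\ref{eqn:guards}) uses only the guards, so it applies with $s=d$. Together with (\ref{eqn:choice}) for $r=d$, it gives $\kappa(\W)\le Ck$.

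Let $\pi=m/(64n)$ and $\rho=\sigma/(2\sqrt\pi)$. Let $(\x,y)=(\rho\,\e_i,\rho)$ with probability $\pi/d$ for each $i\in[d]$, and $(\x,y)=(0,0)$ otherwise. Assumption~\ref{ass:1} holds because $\|\w\|^2\le d$ on $\W$, and the vector $\h_1$ has zero risk. With probability at least $7/8$, the set $J$ of observed coordinates has size at most $m/8$. Its indicator vector then lies in $\W$ and has zero residual on every sample, so it solves (\ref{eqn:trunc}). Its risk is at least $\frac78\pi\rho\ge\frac\sigma{20}\sqrt{m/n}$.

\subsection{Proofs of Corollaries~\ref{cor:moments} and~\ref{cor:mean}}
For Corollary~\ref{cor:moments}, use the construction of Section~\ref{sec:large} with $s=m^2$ and $r=\lceil m^p\rceil$. Then (\ref{eqn:kappa}) gives $\kappa(\W)\le Cp\log m$, and Lemma~\ref{lem:hard} applies because $s^{p/2}\le r$.

Part (i) of Corollary~\ref{cor:mean} follows from the definition of $\kappa(\W)$. For part (ii), take the distributions $\PP_c$ with $p=\sigma=2$, and let $\vv=\sign(y)\x$. Then $\E(\vv^\top\w)^2\le1$ on $\W$, and the mean of $\vv$ is $\mu_c=\pi\rho\,\w_c/r$.

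Given an estimator $\widehat\mu$, let $\widehat c$ minimize $\|\widehat\mu-\mu_{c'}\|_\W$ over $c'\in[M]$, and consider the learner that outputs $\w_{\widehat c}$. Under $\PP_c$ we have $|\x^\top\w_{\widehat c}|\le|y|$, so
\[
R(\w_{\widehat c})=\mu_c^\top(\w_c-\w_{\widehat c})=(\mu_c-\mu_{\widehat c})^\top\w_c\le\|\mu_c-\mu_{\widehat c}\|_\W\le2\|\widehat\mu-\mu_c\|_\W.
\]
By the proof of Lemma~\ref{lem:hard}, for some $c$ the left side is at least $\frac1{160}\sqrt{m/n}$ with probability at least $1/4$.

\section{Conclusion and Future Work}
We have shown that, under the assumptions of Zhang and Zhou, heavy tails can increase the sample complexity of $\ell_1$-regression exponentially. Their covering-number bound cannot be replaced by a Gaussian-width bound, whichever estimator is used. In terms of the squared width $k$ and the rank $r$, the best possible guarantee is $\sigma\sqrt{\Phi(k,r)/n}$, and their estimator achieves it.

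Two questions remain open. First, when $\kappa(\W)=O(\log d)$ and complexity is measured by the ambient dimension instead of the rank, we have only placed the worst-case effective dimension for arbitrary learners between $\widetilde\Omega(d^{1/3})$ and $O(d^{1/2})$. Proposition~\ref{prop:ambient} settles this exponent for truncated minimization alone. Second, our hard domains come from a random code, and it would be useful to know whether a commonly used regularizer has a comparable gap.

\end{document}
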